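# THE MINIMAL DESIGN RANK FOR COMPOSITE BRIDGE REGRESSION, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite bridge regression selects groups of predictors and variables within groups simultaneously. Its bi-level oracle property was established for designs of full column rank. We determine how far the rank can be lowered, for the global minimizer with disjoint, equally weighted groups of a common size $m$. Consider signals with at most $g$ active groups and $s$ active variables, whose nonzero magnitudes lie in $[1,M]$. Up to logarithmic factors, the smallest rank that permits noiseless recovery of all of them is
$$\min\{sM^{\theta},\,gs,\,gm\},\qquad \theta=\frac{2\mu(1-\gamma)}{4-2\gamma-\mu},$$
where $\mu\in(0,1]$ and $\gamma\in(0,1)$ are the inner and outer exponents. The customary choice $\mu=\gamma=1/2$ gives $\theta=1/5$. The lower bound holds for every design and rules out the oracle property for every positive tuning parameter. Thus the method can require polynomially more observations than the Lasso, even on its most favorable design. The upper bound comes from a multiscale construction. For $\mu<1$, this construction also gives exact bi-level selection under a polynomial signal-to-noise condition. Designs with independent Gaussian entries and large groups can be polynomially worse than the construction.

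*Key words and phrases.* Bi-level variable selection, composite penalization, double sparsity, lower bound, sample complexity.

## 1. Introduction.

Predictors often come in groups, and a relevant group may contain only a few relevant variables. In the lung imaging study of Chen et al. (2016), a group is a type of airway feature and its members are airway generations. To select at both levels, those authors placed one bridge penalty inside another. They proved that the resulting composite bridge estimator has a bi-level oracle property, extending the group selection theory of Huang et al. (2009). Their analysis requires linearly independent columns. A natural question is how much of this requirement belongs to the proof and how much to the estimator.

Other methods suggest that little of it should be needed. With $d$ predictors, $\ell_1$ minimization recovers every $s$-sparse vector from order $s\log(ed/s)$ noiseless observations [Foucart and Rauhut (2013)]. The ordinary bridge penalty does at least as well [Gribonval and Nielsen (2007)]. Cai, Zhang and Zhou (2022) studied the sample complexity of the sparse group Lasso under simultaneous group and individual sparsity. Roth et al. (2020) and Liu et al. (2025) obtained guarantees for thresholding algorithms. In all these results, the sample size is linear in the sparsity, up to logarithms.

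Less has been published on concave composite penalties. Huang, Breheny and Ma (2012) pointed out the absence of a theory for the group bridge when groups far outnumber observations. Hu et al. (2017) gave recovery bounds under a group restricted eigenvalue condition. That condition forces the rank to be at least the total size of the active groups, so it gains nothing from sparsity within them. Foucart et al. (2010) and Dirksen and Ullrich (2018) proved lower bounds for arbitrary designs in related problems. These bounds come from packing sparse vectors, and are again linear in the sparsity up to logarithms.

We show that composite bridge regression has a further limitation. For disjoint groups of equal size and weight, the rank it needs grows as a power of the ratio between the largest and smallest nonzero coefficients, until it reaches a ceiling. No design avoids this power, and we construct a design that attains it up to logarithmic factors. As in Chen et al. (2016), the theory concerns global minimizers.

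Section 2 formulates the problem, explains the exponent and describes the design. Section 3 discusses the results, and Section 4 lists remaining questions. The theorems are stated in the Appendix and proved in the Supplementary Material that follows it.

## 2. Linking design rank and bi-level selection.

### 2.1. *Model and signal class.*

Let $y=X\beta_0+\varepsilon$, where $X$ is a fixed $n\times d$ matrix. The indices are partitioned into groups $A_1,\dots,A_J$ of size $m$, so that $d=Jm$. An estimate $\hat\beta$ is any global minimizer of
$$L_n(\beta)=\|y-X\beta\|_2^2+\lambda P(\beta),\qquad P(\beta)=\sum_{j=1}^J\Big(\sum_{i\in A_j}|\beta_i|^\mu\Big)^\gamma, \tag{2.1}$$
where $\lambda>0$, $0<\mu\le1$ and $0<\gamma<1$. The weights $|A_j|^{1-\gamma}$ of Chen et al. (2016) are equal here and have been absorbed into $\lambda$. The case $\mu=1$ is the group bridge. We write
$$p=\mu\gamma,\qquad \alpha=1-\mu/2,\qquad \theta=\frac{\mu(1-\gamma)}{1-\gamma+\alpha}.$$
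The letters $c$ and $C$ denote positive constants that depend only on $(\mu,\gamma)$ and may change between occurrences.

Fix integers $1\le g\le J$ and $g\le s\le gm$, and a number $M\ge1$. Let $\Theta$ consist of the vectors with at most $g$ nonzero groups and at most $s$ nonzero entries, all with magnitudes in $[1,M]$. Since $P$ is homogeneous, the lower limit 1 is only a choice of units. Put
$$R=\min\{sM^\theta,\,gs,\,gm\}. \tag{2.2}$$

Call $b\in\mathbb R^d$ *minimal* if $P(b)\le P(b')$ whenever $Xb'=Xb$. Call it *strictly minimal* if the inequality is strict for $b'\ne b$. Every global minimizer of (2.1) is minimal, whatever $y$ and $\lambda$ may be. Noiseless recovery of $\beta_0$ means that $\beta_0$ is strictly minimal. Let $r^*$ be the smallest rank of a design for which every member of $\Theta$ is strictly minimal.

We also use a weak notion of success. Say that $b$ *matches* $\beta_0$ if
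$$|b_i-\beta_{0i}|\le|\beta_{0i}|/2,\qquad i=1,\dots,d.$$
This asks for the correct model and a relative error of at most 50% in each nonzero coefficient. For fixed nonzero coefficients, the bi-level oracle property implies matching with probability tending to one.

### 2.2. *The cost of unequal groups.*

The following informal calculation explains the exponent $\theta$. Suppose that the rank is a small fraction of $Ls$, and consider $l=Ls/g$ columns in each of $g$ groups. In about $g/L$ *dense* groups, set all $l$ coefficients equal to $\pm1$. Make the other groups *heavy*, with $s/g$ coefficients equal to $M$.

Because the rank is low, the contribution of the dense groups can be reproduced by a shorter vector spread over all $Ls$ columns. Spreading increases the sum of $\mu$th powers by a factor of at most $L^\alpha$. However, the outer concavity makes each unit of this sum cheaper in a heavy group, by a factor of $(M^\mu/L)^{1-\gamma}$. The exchange lowers the penalty when $L^\alpha\lesssim(M^\mu/L)^{1-\gamma}$, that is, when $L\lesssim M^\theta$. The restrictions $L\le g$ and $l\le m$ give the other two terms in (2.2).

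### 2.3. *A multiscale design.*

To prevent other exchanges, we compress each group before mixing it with the rest. Such two-stage matrices appear in Roth et al. (2020) and Flinth et al. (2022). Here the compression limits how much of the response a cheaply penalized group can explain, and it is repeated at every scale of within-group sparsity.

Say that a matrix *embeds* a set if it multiplies the Euclidean length of each member by a factor in $[1/2,2]$. For $N\ge q$, the singular values of an $N\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. By a union bound, any union of $K$ subspaces of dimension at most $q$ is embedded by some matrix with at most $C(q+\log K)$ rows.

For positive integers $k$ and $f$, define a block $Z_{k,f}$ in two steps.

1. Choose $B\in\mathbb R^{r\times m}$, with $r\le Ck\log(em)$, that embeds all vectors with at most $1025k$ nonzero entries. Let $\mathcal B=I_J\otimes B$.
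2. For each set $F'$ of at most $2f$ groups and each set $T$ of at most $kf$ coordinates, form the subspace
$$\{(v_1,\dots,v_J)\in(\mathbb R^r)^J: v_j=0\text{ for }j\notin F'\}+\{\mathcal Bh:\operatorname{supp}h\subset T\}. \tag{2.3}$$
Choose $\Gamma$ that embeds their union, and set $Z_{k,f}=\Gamma\mathcal B$.

There are at most $(J+1)^{2f}(d+1)^{kf}$ such subspaces, each of dimension at most $2fr+kf$. Hence $Ckf\log(ed)$ rows suffice for $Z_{k,f}$.

Given $h\in\mathbb R^d$, write $w_j=\|h_{A_j}\|_\mu^\mu$. Call group $j$ *$k$-concentrated* if $\|h_T\|_\mu^\mu\ge w_j/4$ for some $T\subset A_j$ with $|T|\le k$.

**PROPOSITION 2.1.** (i) *If $h$ has at most $kf$ nonzero entries, and at most $k$ in each group, then $\|h\|_2/4\le\|Z_{k,f}h\|_2\le4\|h\|_2$.*

(ii) *Let $h$ be arbitrary, let $F$ be a set of at most $f$ groups, and let $V\subset F$ consist of $k$-concentrated groups. Then*
$$\sum_{j\in V}w_j\le128\Big(\frac{|V|}{f}\Big)^{\alpha}\sum_{j\notin F}w_j+32\,(k|V|)^\alpha\|Z_{k,f}h\|_2^\mu .$$

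The sum on the right omits $F$. We will put the cheaply penalized groups in this set.

Let $C_0\ge2$ be a sufficiently large constant depending on $(\mu,\gamma)$. The design uses $\ell$ blocks, chosen as follows.

- *Case I: $R=g\min(s,m)$.* Take $\ell=1$, $k=\min(s,m)$ and $f=\lceil C_0g\rceil$.
- *Case II: $R=sM^\theta<g\min(s,m)$.* Take $\ell=1+\lceil\log_2s\rceil$ and $L=C_0\ell M^\theta$. Use one block for each $k=1,2,4,\dots,2^{\ell-1}$, with $f=f_k=\lceil4sL/k\rceil$.

Stack the blocks and divide by $\sqrt\ell$ to obtain $Z$. Its columns have length at most 4. Append one row that makes all the lengths equal to 4, call the result $\tilde Z$, and define
$$\Sigma=\tilde Z'\tilde Z/16. \tag{2.4}$$
This is a correlation matrix. A design with $X'X=n\Sigma$ exists for every $n\ge\operatorname{rank}\Sigma$, and its columns can be centered when $n>\operatorname{rank}\Sigma$.

## 3. Theoretical properties and comparisons.

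### 3.1. *Theoretical properties.*

Theorems A.1 and A.2 together give
$$cR\le r^*\le CR\log^2(es)\log(ed). \tag{3.1}$$
In particular, $\theta$ is the exact exponent. It equals $1/5$ for $\mu=\gamma=1/2$, and $1/2$ for the group bridge with $\gamma=1/2$.

The lower bound also applies to noisy data. When the rank is below $cR$, there is a signal in $\Theta$ that no global minimizer can match, for any response and any $\lambda>0$. Data-driven tuning, replication of the design and reduction of the noise therefore cannot help. When the rank is $o(R)$, this happens with probability tending to one under a distribution on signals that does not depend on the design.

Theorem A.3 gives the statistical counterpart of the upper bound for $\mu<1$. At the smallest sample size, $n=\operatorname{rank}\Sigma$, it yields exact selection with high probability once the noise level is below an inverse polynomial in $sM$. It also covers fixed $(g,s,M,\sigma)$ with $\lambda\asymp\sqrt n$. Taking $Q=n^{1/(3a)}$ in that theorem shows that selection is consistent on the designs (2.4) whenever $\log d=o(n^{2/(3a)})$. The errors need only be uncorrelated. We have not optimized the exponent $a$.

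### 3.2. *Comparison with other penalties and designs.*

Apart from logarithms, $s$ noiseless observations suffice for the Lasso and the ordinary bridge, and $gm$ suffice for the group Lasso [Eldar and Mishali (2009)]. Neither bound involves $M$. For $s\ge m$, (3.1) shows that the composite bridge moves from the first order to the second as $M$ increases.

For example, take $\mu=\gamma=1/2$, $J=m=g=s$ and $M=s^5$. At most $\sqrt d$ coefficients are nonzero, and the Lasso needs only $O(\sqrt d\log d)$ observations. The composite bridge needs rank at least $cd$. On this class, the full rank assumption can be weakened by at most a constant factor.

The choice of design also matters. Theorem A.4 shows that, when each group spans $\mathbb R^n$ in a well-conditioned way, no response can make the estimator select more than $Cn^\kappa\log(en)$ groups. Here $\kappa=3/7$ for $\mu=\gamma=1/2$. With these exponents, take $J=g=s$, $m=s^3$ and $M=1$. A design with independent Gaussian entries then needs at least order $(s/\log s)^{7/3}$ rows, whereas (2.4) has rank $O(s\log^3s)$.

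## 4. Discussion.

The outer concavity makes additional variables inexpensive in groups that already have large coefficients. In a singular design, those groups can take over the contribution of other groups. The bounds (3.1) measure the unavoidable part of this effect. They impose no restriction on full rank designs.

The logarithmic gap in (3.1) remains open, as does the best signal-to-noise condition at the minimal rank. We have not treated overlapping groups, data-dependent weights or more than two levels. Finally, the reweighted Lasso algorithm of Chen et al. (2016) need not reach a global minimizer, so the lower bounds do not apply to its output. It would be interesting to know whether a suitable starting value allows it to succeed below rank $cR$.

## APPENDIX: BOUNDS ON THE DESIGN RANK

The setting of Section 2.1 is assumed throughout. Individual theorems use the following additional conditions.

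A1. The errors are uncorrelated, with mean zero and variance $\sigma^2$.

A2. $X'X=n\Sigma$, where $\Sigma$ is given by (2.4).

A3. Every column of $X$ has squared length at most $2n$. Every group contains $2n$ columns that form a matrix whose $n$ singular values are all at least $\sqrt n/4$.

If $m\ge2n$ and the entries of $X$ are independent standard normal variables, then A3 holds with probability at least $1-Cde^{-cn}$, by the singular value bound in Section 2.3.

**THEOREM A.1 (Lower Bound for Every Design).** *There is a probability distribution $\pi$ on $\Theta$ such that, for every $X$,*
$$\pi\{\beta_0:\text{some minimal vector matches }\beta_0\}\le C\operatorname{rank}(X)/R.$$
*In particular, if $\operatorname{rank}(X)<R/C$, then some $\beta_0\in\Theta$ is not minimal and is matched by no global minimizer of (2.1), for any $y$ and any $\lambda>0$.*

**THEOREM A.2 (Attainment).** *The matrix (2.4) has rank at most $CR\log^2(es)\log(ed)$. Under* A2, *every $\beta_0\in\Theta$ is strictly minimal.*

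**THEOREM A.3 (Bi-level Selection).** *Suppose that $\mu<1$, that $\beta_0\in\Theta$, and that* A1 *and* A2 *hold. Let $a=10/\mu+12/(1-\mu)$, $Q\ge\max(s,M)$ and $0<\lambda\le cnQ^{-a}$. With probability at least*
$$1-\frac{\sigma^2n\operatorname{rank}\Sigma}{Q^2\lambda^2},$$
*every global minimizer $\hat\beta$ has the same support as $\beta_0$ and satisfies $\|\hat\beta-\beta_0\|_1\le CQ^2\lambda/n$. On this event, $\hat\beta$ is also a composite bridge estimate for the true submodel.*

**THEOREM A.4 (Saturation).** *Under* A3, *every minimal vector, and hence every global minimizer of (2.1), has at most $Cn^\kappa\log(en)$ nonzero groups, where $\kappa=\gamma(2-\mu)/(2-\mu\gamma)$.*

## SUPPLEMENTARY MATERIAL: PROOFS

We repeatedly use the subadditivity of $\|\cdot\|_\mu^\mu$, $\|\cdot\|_\mu^p$ and $P$. We also use $\|u\|_1\le\|u\|_\mu$, and the inequality $\|u\|_\mu^\mu\le q^\alpha\|u\|_2^\mu$ for vectors with at most $q$ nonzero entries.

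### S.1. *Proof of Theorem A.1.*

Put $\rho=R/s$, so that $1\le\rho\le M^\theta$, and define
$$G=\lceil g/2\rceil,\qquad t=\lfloor s/g\rfloor,\qquad l=\Big\lceil\frac R{2g}\Big\rceil,\qquad v=\min\Big\{G,\Big\lfloor\frac{\lceil s/2\rceil}{l}\Big\rfloor\Big\},\qquad N=Gl.$$
Since $1\le R/g\le\min(s,m)$, we have $l\le R/g\le m$ and $l\le\lceil s/2\rceil$. Thus $v\ge1$. Also $1\le t\le m$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain
$$R/4\le N\le R,\qquad vl\ge s/4,\qquad l/t\le2\rho,\qquad N/(vl)\le4\rho. \tag{S.1}$$

Choose a set $V$ of $v$ groups uniformly from the first $G$ groups. Let $\xi$ have independent random signs on the first $l$ coordinates of each group in $V$, and zeros elsewhere. Let $\beta_0$ equal $\xi$ on these dense groups. In each of the other $G-v$ groups, called heavy, set the first $t$ coordinates equal to $M$. All remaining coordinates are zero.

The heavy groups contain at most $(G-1)t\le\lfloor s/2\rfloor$ nonzero entries, and the dense groups contain at most $\lceil s/2\rceil$. Hence $\beta_0\in\Theta$. Let $\pi$ be its distribution.

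Let $I$ consist of the first $l$ coordinates of each of the first $G$ groups. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the row space of $X_I$. Set $u=\Pi\xi$, extended by zero outside $I$, so that $Xu=X\xi$. For $\delta=\|u\|_2^2/(vl)$, the usual trace identity gives
$$E\delta=\frac1{vl}\cdot\frac vG\operatorname{tr}\Pi\le\frac{4\operatorname{rank}(X)}R. \tag{S.2}$$

Suppose that $b$ matches $\beta_0$, and put $b'=b-\xi/2+u/2$. Then $Xb'=Xb$. We compare the two penalties.

In a dense group, the nonzero entries of $b$ have the signs of $\xi$ and magnitudes in $[1/2,3/2]$. Therefore $|b_i-\xi_i/2|\le\frac23|b_i|$ and $\|b_{A_j}\|_\mu^p\ge2^{-p}l^\gamma$. Hölder's inequality gives
$$\sum_{j\in V}\|u_{A_j}\|_\mu^p\le v^{1-\gamma}\{(vl)^\alpha\|u\|_2^\mu\}^\gamma=vl^\gamma\delta^{p/2}.$$
The total change of penalty on the dense groups is thus at most
$$2^{-p}vl^\gamma\{(2/3)^p-1+\delta^{p/2}\}.$$

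In a heavy group, $\|b_{A_j}\|_\mu^\mu\ge t(M/2)^\mu$. By concavity of $x^\gamma$, the total change on these groups is at most
$$\{t(M/2)^\mu\}^{\gamma-1}2^{-\mu}N^\alpha(vl\delta)^{\mu/2}
=2^{-p}vl^\gamma\Big(\frac lt\Big)^{1-\gamma}\Big(\frac N{vl}\Big)^\alpha M^{-\mu(1-\gamma)}\delta^{\mu/2}.$$
By (S.1) and the definition of $\theta$,
$$(l/t)^{1-\gamma}\{N/(vl)\}^\alpha\le8\rho^{1-\gamma+\alpha}\le8M^{\mu(1-\gamma)}.$$
No other group changes, so
$$P(b')-P(b)\le2^{-p}vl^\gamma\{(2/3)^p-1+\delta^{p/2}+8\delta^{\mu/2}\}.$$
The right side is negative when $\delta<\delta_0$, for a constant $\delta_0=\delta_0(\mu,\gamma)>0$. In that case no vector matching $\beta_0$ is minimal. Markov's inequality and (S.2) prove the probability bound. The last assertion follows because $\beta_0$ matches itself and every global minimizer is minimal. ∎

### S.2. *Proof of Proposition 2.1.*

Part (i) follows from the embedding properties of $B$ and $\Gamma$.

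For (ii), we represent a remainder as an average of sparse vectors, in the spirit of Cai and Zhang (2014). For integers $k$ and $N$, consider the polytope
$$\Big\{x\in[0,1]^d:\ \sum_{i\in A_j}x_i\le k\text{ for all }j,\ \sum_ix_i\le N\Big\}.$$
Any two of its constraint sets are nested or disjoint. The constraint matrix is therefore totally unimodular, and all vertices are 0–1 vectors. Restoring signs gives the following fact. If
$$\|z\|_\infty\le\tau,\qquad\max_j\|z_{A_j}\|_1\le k\tau,\qquad\|z\|_1\le N\tau, \tag{S.3}$$
then $z$ is a convex combination of vectors with entries in $\{0,\pm\tau\}$, each having at most $k$ nonzero entries per group and at most $N$ in total.

*The inner matrix.* Let $u\in\mathbb R^m$ and $w=\|u\|_\mu^\mu$, and suppose that $\|u_T\|_\mu^\mu\ge w/4$ with $|T|\le k$. Put $\tau^\mu=w/(1024k)$. Let $z$ retain the entries of $u$ outside $T$ that have magnitude at most $\tau$. Then $u-z$ has at most $1025k$ nonzero entries, and $\|z\|_1\le\tau^{1-\mu}w=1024k\tau$.

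The preceding fact, applied to one group, gives $\|Bz\|_2\le2\tau\sqrt{1024k}$. Hence
$$\|u_T\|_2\le2\|B(u-z)\|_2\le2\|Bu\|_2+4\tau\sqrt{1024k}.$$
It follows that
$$w/4\le k^\alpha\|u_T\|_2^\mu\le2k^\alpha\|Bu\|_2^\mu+4\cdot1024^{-\alpha}w.$$
Since $\alpha\ge1/2$, the last term is at most $w/8$. Therefore
$$w\le16k^\alpha\|Bu\|_2^\mu. \tag{S.4}$$

*The outer matrix.* Let $W=\sum_{j\notin F}w_j$, $N=kf$ and $\tau^\mu=W/N$. Enlarge $F$ to $F'$ by adding the groups with $w_j>W/f$, so that $|F'|\le2f$. Let $z$ retain the entries of $h$ that lie outside the groups in $F'$ and have magnitude at most $\tau$.

Then $z$ satisfies (S.3), so part (i) gives $\|Z_{k,f}z\|_2\le4\tau\sqrt N$. Outside $F'$, the vector $h-z$ has at most $N$ nonzero entries. Thus $\mathcal B(h-z)$ belongs to one of the subspaces (2.3), and
$$\Big(\sum_{j\in F}\|Bh_{A_j}\|_2^2\Big)^{1/2}\le\|\mathcal B(h-z)\|_2\le2\|Z_{k,f}h\|_2+8\tau\sqrt N.$$
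Summing (S.4) over $V$ and applying Hölder's inequality yields
$$\sum_{j\in V}w_j\le16(k|V|)^\alpha\{2\|Z_{k,f}h\|_2^\mu+8WN^{-\alpha}\},$$
which is (ii). ∎

### S.3. *Proof of Theorem A.2.*

In Case I, the rank is at most $CR\log(ed)$. In Case II, $kf_k\le6sL$, so the rank is at most $C\ell sL\log(ed)\le CR\log^2(es)\log(ed)$.

Fix $\beta_0\in\Theta$ with support $S$, and let $h\in\mathbb R^d$. Define
$$k_j=|S\cap A_j|,\qquad b_j=\|\beta_{0A_j}\|_\mu^\mu,\qquad\phi_j=w_j(b_j+w_j)^{\gamma-1},\qquad\Phi=\sum_j\phi_j,$$
with $\phi_j=0$ when $w_j=0$. Note that $k_j\le b_j\le M^\mu k_j$. Writing $\|h\|_\Sigma=(h'\Sigma h)^{1/2}$, we will prove
$$P(\beta_0+h)-P(\beta_0)\ge\frac\gamma4\Phi-Cs^2\|h\|_\Sigma^\mu. \tag{S.5}$$
This implies strict minimality, since $\Phi>0$ when $h\ne0$.

*Step 1: the groups where the penalty can decrease.* Let $V$ consist of the groups with $w_j>0$ and $\|h_{S\cap A_j}\|_\mu^\mu\ge w_j/4$. All of these groups are active.

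For $j\notin V$, we have $\|(\beta_0+h)_{A_j}\|_\mu^\mu\ge b_j+w_j/2$, so the penalty of the group increases by at least $\gamma\phi_j/2$. For $j\in V$, it decreases by at most
$$b_j^\gamma-(b_j-w_j)_+^\gamma\le w_j\max(b_j,w_j)^{\gamma-1}\le2\phi_j.$$
Consequently,
$$P(\beta_0+h)-P(\beta_0)\ge\frac\gamma2\Phi-3\sum_{j\in V}\phi_j. \tag{S.6}$$
Considering $w_j\le b_j$ and $w_j>b_j$ separately also gives, for every $j$,
$$w_j\le2b_j^{1-\gamma}\phi_j+(2\phi_j)^{1/\gamma}. \tag{S.7}$$

*Step 2: the effect of one block.* Consider $Z_{k,f}$ and a set $F_0$ of at most $f/2$ groups, with $b_j\le\bar b$ outside $F_0$. Let $V'\subset V\cap F_0$ be such that $k_j\le k$ and $b_j\ge b_*>0$ for $j\in V'$. Put $x=|V'|/f$.

Form $F$ by adding to $F_0$ the groups with $\phi_j>2\Phi/f$. Then $|F|\le f$, and (S.7) gives
$$\sum_{j\notin F}w_j\le2\bar b^{1-\gamma}\Phi+Cf^{1-1/\gamma}\Phi^{1/\gamma}.$$
The groups in $V'$ are $k$-concentrated. By Proposition 2.1, their total $U=\sum_{j\in V'}w_j$ satisfies
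$$U\le Cx^\alpha\bar b^{1-\gamma}\Phi+Cx^\alpha f^{1-1/\gamma}\Phi^{1/\gamma}+C(k|V'|)^\alpha\|Z_{k,f}h\|_2^\mu.$$
On the other hand,
$$\sum_{j\in V'}\phi_j\le\min\{b_*^{\gamma-1}U,\ |V'|^{1-\gamma}U^\gamma\}.$$
This function of $U$ is nondecreasing, concave and zero at zero, and is therefore subadditive. Apply its second expression to the middle term in the bound for $U$, and its first expression to the other two terms. Since $1-\gamma+\alpha\gamma=1-p/2$, we obtain
$$\sum_{j\in V'}\phi_j\le C\Big\{x^\alpha\Big(\frac{\bar b}{b_*}\Big)^{1-\gamma}+x^{1-p/2}\Big\}\Phi+Cb_*^{\gamma-1}(k|V'|)^\alpha\|Z_{k,f}h\|_2^\mu. \tag{S.8}$$
The constants here and in Step 3 do not depend on $C_0$.

*Step 3: combining the blocks.* By construction, $\|Zh\|_2\le4\|h\|_\Sigma$. Hence the sum of $\|Z_{k,f}h\|_2^\mu$ over the blocks is at most $4\ell\|h\|_\Sigma^\mu$. Note also that $\ell\le s$.

In Case I, let $F_0$ be the set of active groups and take $V'=V$. We may use $\bar b=0$ and $b_*=1$. Since $x\le1/C_0$ and $k|V|\le s^2$, (S.8) gives
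$$\sum_{j\in V}\phi_j\le CC_0^{-1/2}\Phi+Cs^2\|h\|_\Sigma^\mu. \tag{S.9}$$

In Case II, apply (S.8) to each block with
$$V'=V_k=\{j\in V:k/2<k_j\le k\},\qquad F_0=\{j:k_j\ge k/(2L)\}.$$
Here $V_k\subset F_0$ and $|F_0|\le2sL/k\le f_k/2$. We may take $b_*=k/2$ and $\bar b=M^\mu k/(2L)$, so that $\bar b/b_*=M^\mu/L$.

The sets $V_k$ partition $V$, and $\sum_kk|V_k|\le2s$. Thus the numbers $x_k=|V_k|/f_k$ sum to at most $1/L$. Hölder's inequality bounds the sum of the expressions in braces in (S.8) by
$$\ell^{\mu/2}M^{\mu(1-\gamma)}L^{-(1-\gamma+\alpha)}+\ell^{p/2}L^{-(1-p/2)}.$$
Both $1-\gamma+\alpha$ and $1-p/2$ are at least $1/2$, and $L=C_0\ell M^\theta$. Each term is therefore at most $C_0^{-1/2}$. The last terms in (S.8) sum to at most $Cs\ell\|h\|_\Sigma^\mu$. So (S.9) holds in this case too.

Choose $C_0$ so that the coefficient of $\Phi$ in (S.9) is at most $\gamma/12$. Then (S.6) yields (S.5). ∎

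### S.4. *Proof of Theorem A.3.*

Let $S$ be the support of $\beta_0$. Proposition 2.1(i), applied to the block with the largest $k$, shows that every $u$ supported on $S$ satisfies
$$\|u\|_1\le\sqrt s\,\|u\|_2\le16\sqrt{s\ell}\,\|u\|_\Sigma\le16Q\|u\|_\Sigma. \tag{S.10}$$

Put $\nu=\lambda/n$, which we may assume is at most 1. Let $H$ be the orthogonal projection onto the column space of $X$. By A1, $E\|H\varepsilon\|_2^2=\sigma^2\operatorname{rank}\Sigma$. Markov's inequality shows that $\|H\varepsilon\|_2\le Q\nu\sqrt n$ with the stated probability. We work on this event.

Write $h=\hat\beta-\beta_0$, $\eta=\|h\|_\Sigma$ and $\Delta=P(\hat\beta)-P(\beta_0)$. The inequality $L_n(\hat\beta)\le L_n(\beta_0)$ gives
$$\eta^2+\nu\Delta\le2Q\nu\eta. \tag{S.11}$$

*Step 1: localization.* From (S.11), $\Delta\le Q^2\nu$. Since $\Delta\ge-P(\beta_0)\ge-Q^2$, we also have $\eta\le3Q\sqrt\nu$. Then (S.5) gives $\Phi\le CQ^3\nu^{\mu/2}$, which is at most $1/2$ if the constant $c$ in the theorem is small enough. Summing (S.7) and using $b_j\le Q^2$ yields $\|h\|_\mu^\mu\le CQ^5\nu^{\mu/2}$. By the choice of $a$,
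$$\|h\|_1\le\|h\|_\mu\le\delta Q^{-6/(1-\mu)}, \tag{S.12}$$
where $\delta\le1/2$ can be made arbitrarily small by decreasing $c$.

*Step 2: a sharper bound.* Let $\tilde\beta$ equal $\hat\beta$ on $S$ and zero elsewhere, and put $z=\|h_{S^c}\|_1$. Since $\|\hat\beta_{A_j}\|_\mu^\mu\le2Q^2$, concavity gives
$$P(\hat\beta)-P(\tilde\beta)\ge\frac\gamma2Q^{-2}z^\mu. \tag{S.13}$$
On the segment from $\beta_0$ to $\tilde\beta$, all coordinates in $S$ have magnitude at least $1/2$. The corresponding partial derivatives of $P$ have magnitude at most 2. Because $\Sigma$ has unit diagonal, $\|h_{S^c}\|_\Sigma\le z$. Hence (S.10) gives
$$P(\tilde\beta)-P(\beta_0)\ge-2\|h_S\|_1\ge-32Q(\eta+z).$$
Substitution into (S.11) yields
$$\eta^2+\frac\gamma2\nu Q^{-2}z^\mu\le34Q\nu\eta+32Q\nu z.$$
By (S.12), the last term is at most half of the second term on the left when $\delta$ is small. It follows that
$$\eta\le34Q\nu,\qquad z\le z^\mu\le CQ^4\nu.$$

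*Step 3: selection.* The inequality $L_n(\hat\beta)\le L_n(\tilde\beta)$ and (S.13) imply
$$\frac\gamma2\nu Q^{-2}z^\mu\le2(Q\nu+\eta)z+z^2\le CQ^4\nu z.$$
If $z>0$, this gives $z^{1-\mu}\ge Q^{-6}/C$, which contradicts (S.12) for small $\delta$. Thus $z=0$. By (S.12), no coordinate in $S$ vanishes. Finally, (S.10) gives $\|h\|_1\le16Q\eta\le CQ^2\nu$. ∎

### S.5. *Proof of Theorem A.4.*

By A3, every $v\in\mathbb R^n$ can be written as $Xu$, with $u$ supported on $2n$ coordinates of any prescribed group and $\|u\|_2\le4\|v\|_2/\sqrt n$. Therefore
$$\|u\|_\mu\le D\|v\|_2/\sqrt{2n},\qquad D=4\sqrt2\,(2n)^{1/\mu-1/2}. \tag{S.14}$$
This is a quotient property of the kind used by Wojtaszczyk (2010) and Saab and Yılmaz (2010).

Let $b$ be minimal, with at least two nonzero groups, and put $t_j=\|b_{A_j}\|_\mu$. Then $\|X_{A_j}b_{A_j}\|_2\le\sqrt{2n}\,t_j$. Delete a smallest nonzero group and use (S.14) to reproduce its contribution in a largest one. Minimality gives
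$$t_{\min}^p\le t_{\max}^{p-\mu}(Dt_{\min})^\mu,$$
so $t_{\max}/t_{\min}\le D^{1/(1-\gamma)}$. The nonzero $t_j$ thus lie in at most $C\log(en)$ intervals of the form $(t,2t]$.

Let $I$ be the set of groups belonging to one such interval. Multiply each $b_{A_j}$, $j\in I$, by $1+\xi_j$, where the $\xi_j$ are independent random signs. This lowers the expected penalty by at least $(1-2^{p-1})|I|t^p$. The change in the fitted vector has expected squared length at most $8nt^2|I|$.

Cancel that change within one group using (S.14). By subadditivity and Jensen's inequality, the expected cost is at most $(2Dt\sqrt{|I|})^p$. Minimality forces
$$(1-2^{p-1})|I|^{1-p/2}\le(2D)^p.$$
Hence $|I|\le Cn^{(\gamma-p/2)/(1-p/2)}=Cn^\kappa$. Summing over the intervals completes the proof. ∎
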